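# On the near-monotonicity of the norms and errors of GMRES iterates for diagonalizable and normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that, for a nonsingular diagonalizable matrix, the norm of every GMRES iterate started from zero is at most $C\kappa^2$ times that of the solution, where $\kappa$ is the condition number of an eigenvector basis. The exponent 2 is sharp. If the matrix is normal, the Euclidean error at any step is at most $C$ times the error at any earlier step. The constant $C$ is absolute, though not explicit: it does not depend on the dimension, the spectrum or the step. Boundedness of the first ratio over all complex shifts and right-hand sides characterizes diagonalizable matrices. Boundedness of the second characterizes normal matrices among those with at least three distinct eigenvalues.

**Keywords** GMRES · solution estimates · regularized Newton equations · normal matrices · analytic capacity

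**Mathematics Subject Classification** 65F10 · 90C26 · 30C85

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ and $0\ne b\in\mathbb C^n$. We study Krylov estimates of the solution of the regularized equation

$$(A+\mu I)x=b,\quad\text{where } \mu=\sigma\|x\|^{p-2},\tag{1.1}$$

$\sigma>0$, $p>2$ and $\|\cdot\|$ is the Euclidean norm. When $A$ is real and symmetric, (1.1) is the criticality condition for the regularized quadratic $\frac12x^TAx-b^Tx+\frac1p\sigma\|x\|^p$. Cartis, Gould and Lange [4] proved that the minimizers of this function over the spaces

$$\mathscr K_k=\mathscr K_k(A,b):=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$$

have nondecreasing norms. A partial computation therefore gives a lower bound on the multiplier $\mu$. The trust-region version is due to Lukšan, Matonoha and Vlček [13].

Both results rest on Steihaug's theorem [18] that conjugate gradient iterates for a positive definite system grow in norm. Its companion is the theorem of Hestenes and Stiefel [10] that their Euclidean errors decrease. Together these explain why it is safe to stop such a method early, however ill-conditioned the system.

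Equation (1.1) also arises with a nonsymmetric Jacobian $A$, for instance in Newton methods for variational inequalities [15], and the size of a Krylov step matters equally in trust-region methods for nonlinear equations [3]. The standard solver is then GMRES [16]. The spaces $\mathscr K_k$ do not depend on the shift, so for now we absorb $\mu$ into $A$. For nonsingular $A$ we write $\mathscr K_0=\{0\}$ and

$$x_*=A^{-1}b,\qquad x_k=\operatorname*{arg\,min}_{x\in\mathscr K_k}\|b-Ax\|,\qquad r_k=b-Ax_k.\tag{1.2}$$

We ask what remains of the two monotonicity theorems for these iterates.

Fong and Saunders [7] proved that both hold for (1.2) when $A$ is symmetric positive definite, and showed that the norms need not increase when it is indefinite. Liu and Roosta [12] extended the growth of the norms to symmetric matrices up to the first detection of nonpositive curvature. Hanke [9] developed a regularization theory for related methods in the self-adjoint case. These arguments rely on a real spectrum and three-term recurrences.

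For nonsymmetric $A$, the classical bounds [11, 16] concern residuals. Converting them to errors costs a factor $\|A\|\|A^{-1}\|$, which is unbounded as $-\mu$ approaches an eigenvalue. Formulae for the error norm are given in [14], and examples of poor GMRES iterates for ill-conditioned problems in [8]. We know of no earlier bound on the norm or the error, valid for all normal matrices, that is independent of both dimension and conditioning.

Our answer has three parts, all for exact arithmetic. Here $C$ denotes an absolute constant.

1. If $A=XDX^{-1}$ with $D$ diagonal, and $\kappa=\|X\|\|X^{-1}\|$, then $\|x_k\|\le C\kappa^2\|x_*\|$. Moreover $\|x_k\|\le C\kappa^2\|x_\ell\|$ once $\kappa\|r_\ell\|\le\frac12\|r_k\|$ (Theorem 1).
2. If $A$ is normal, then $\|x_*-x_\ell\|\le C\|x_*-x_k\|$ for all $k\le\ell$. In fact the error is bounded by a weighted average of the errors of *best* Euclidean approximation from the Krylov spaces (Theorem 2).
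3. Suppose that bounds of these forms, with any finite constant, are required for all complex shifts and right-hand sides. Then the first forces $A$ to be diagonalizable. The second forces it to be normal, provided it has at least three distinct eigenvalues (Theorem 3).

Nothing is assumed about the location of the nonzero eigenvalues. They may surround the origin and come arbitrarily close to it.

The proofs express an auxiliary polynomial through entries of the resolvent of $A$. These entries are Cauchy transforms, which can be large only on a set of small analytic capacity, whereas a polynomial is large along an entire curve. The use of capacity to avoid such exceptional sets comes from work on bounded point evaluations by Thomson [19], Brennan [2] and Aleman, Richter and Sundberg [1]. The capacity estimates that we need are Tolsa's [20, 21].

Section 2 contains the lemmas and the three theorems. In Section 3 we return to the multipliers in (1.1), and discuss sharpness, an extension to Hilbert space, and limitations.

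## 2 The main results

We need five lemmas. The inner product $\langle\cdot,\cdot\rangle$ is linear in its first argument, $P_j$ is the orthogonal projector onto $\mathscr K_j$, and $\operatorname{dist}(y,\mathscr K_j)=\|(I-P_j)y\|$. Until Theorem 3, $A$ is nonsingular. For a polynomial $q$ and $z\in\mathbb C$, we write $q_z$ for the polynomial

$$q_z(\zeta):=\frac{q(\zeta)-q(z)}{\zeta-z}.$$

The first lemma is the familiar fact that the scaled GMRES residual represents evaluation at the origin.

**Lemma 1** Suppose that $r_k\ne0$, and let $u_k=r_k/\|r_k\|^2$. Then, for every polynomial $q$ of degree at most $k$,

$$\langle q(A)b,u_k\rangle=q(0),\quad\text{and hence}\quad |q(0)|\le\|q(A)b\|/\|r_k\|.\tag{2.1}$$

Moreover $u_i=P_{i+1}u_k$ for $0\le i\le k$.

**Proof.** The vector $q(A)b-q(0)r_k$ lies in $A\mathscr K_k$, to which $r_k$ is orthogonal. This gives (2.1). Applying (2.1) at steps $i$ and $k$ shows that $u_k-u_i\perp\mathscr K_{i+1}$, and $u_i\in\mathscr K_{i+1}$. □

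The second is an identity in which all values of the polynomials involved cancel, leaving only entries of the resolvent.

**Lemma 2** Suppose that $r_k\neq0$, $0\le j\le k$ and $w\perp\mathscr K_j$. Let $q$ and $h$ be polynomials of degrees at most $k$ and $j$ respectively, and put

$$v=q(A)b,\qquad s=h(A)b,\qquad F(z)=\langle q_z(A)b,w\rangle .$$

Then $F$ is a polynomial. If $z$ is not an eigenvalue of $A$ and $S=(A-zI)^{-1}$, then

$$\big(\langle Sv,w\rangle-F(z)\big)\,\langle ASs,u_k\rangle=\langle Ss,w\rangle\,\langle ASv,u_k\rangle.\tag{2.2}$$

**Proof.** The coefficients of $q_z$ are polynomials in $z$, and thus so is $F$. We have

$$Sv=q(z)Sb+q_z(A)b\quad\text{and}\quad Ss=h(z)Sb+h_z(A)b.$$

Since $h_z(A)b\in\mathscr K_j$, it follows that

$$\langle Sv,w\rangle-F(z)=q(z)\langle Sb,w\rangle\quad\text{and}\quad\langle Ss,w\rangle=h(z)\langle Sb,w\rangle .$$

The polynomials $\zeta q_z(\zeta)$ and $\zeta h_z(\zeta)$ have degree at most $k$ and vanish at the origin. Hence (2.1) gives

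$$\langle ASv,u_k\rangle=q(z)\langle ASb,u_k\rangle\quad\text{and}\quad\langle ASs,u_k\rangle=h(z)\langle ASb,u_k\rangle .$$

Both sides of (2.2) therefore equal $q(z)h(z)\langle Sb,w\rangle\langle ASb,u_k\rangle$. □

Next we quote the facts from complex analysis on which the argument depends. The analytic capacity $\gamma(Z)$ of a compact set $Z\subset\mathbb C$ is the supremum of $|\lim_{z\to\infty}zf(z)|$ over functions $f$ that are analytic off $Z$, are bounded by one, and vanish at infinity. For a finitely supported complex measure $\eta$, we denote its total variation and its Cauchy transform by

$$\|\eta\|=\sum_\lambda|\eta(\{\lambda\})|\quad\text{and}\quad\widehat\eta(z)=\sum_\lambda\frac{\eta(\{\lambda\})}{\lambda-z}.$$

**Lemma 3** [20, 21]. There are absolute constants $c_1$ and $c_2$ such that the following hold for compact sets $Z,Z_1,\dots,Z_m\subset\mathbb C$.

(i) If $Z$ is connected, then $\gamma(Z)\ge\frac14\operatorname{diam}Z$.

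(ii) $\gamma(Z_1\cup\dots\cup Z_m)\le c_1\sum_i\gamma(Z_i)$.

(iii) If $Z$ does not meet the support of $\eta$, and $|\widehat\eta|\ge\tau>0$ on $Z$, then $\gamma(Z)\le c_2\|\eta\|/\tau$.

Part (i) is classical [21, Ch.1], and (ii) is the semiadditivity theorem of [20]. Part (iii) combines the weak-type inequality for the capacity $\gamma_+$ [21, Prop.4.16] with the comparability of $\gamma$ and $\gamma_+$ proved in [20].

These facts supply a point at which a given polynomial is large while several Cauchy transforms are small.

**Lemma 4** There is an absolute constant $c_0\ge1$ with the following property. Let $F$ be a polynomial, let $\eta_1,\dots,\eta_6$ be complex measures on a finite set $\Lambda\subset\mathbb C$, and let $t>0$. Then there is a $z\notin\Lambda$ for which

$$t\le|z|\le2t,\qquad|F(z)|\ge|F(0)|,\qquad|z\,\widehat\eta_i(z)|\le c_0\|\eta_i\|\quad(1\le i\le6).$$

**Proof.** We first find an arc $\Gamma$ in the annulus $t\le|z|\le2t$ that joins its two boundary circles, avoids $\Lambda$, and on which $|F|\ge|F(0)|$. If $F$ is constant, a radial segment will do. Otherwise, by the maximum modulus principle, the open set $\{|F|>|F(0)|\}$ meets the disc $|z|<t$ and has no bounded component. A component stays connected when finitely many points are removed. It therefore contains a polygonal arc that avoids $\Lambda$ and crosses the annulus, and we take $\Gamma$ to be a suitable subarc. By Lemma 3(i), $\gamma(\Gamma)\ge t/4$.

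Let $c_0=1+48c_1c_2$. For each nonzero $\eta_i$, define the compact set

$$\Gamma_i=\{z\in\Gamma:|\widehat\eta_i(z)|\ge c_0\|\eta_i\|/(2t)\}.$$

Lemma 3(iii) gives $\gamma(\Gamma_i)\le2c_2t/c_0$. By Lemma 3(ii), the union of these sets has capacity at most $12c_1c_2t/c_0<t/4$. Some point of $\Gamma$ thus lies in none of them, and it has the required properties. □

Our last lemma is the central estimate.

**Lemma 5** For every $\theta\in[0,1)$ there is a constant $C_\theta\ge1$, depending only on $\theta$, with the following property. Let $A=XDX^{-1}$ with $D$ diagonal, and let $\kappa=\|X\|\|X^{-1}\|$. Suppose that $r_k\ne0$, and that $y\in\mathbb C^n$ satisfies

$$\kappa\|b-Ay\|\le\theta\|r_k\|.\tag{2.3}$$

Then, for $0\le j\le k$ and every polynomial $q$ of degree at most $k$,

$$\operatorname{dist}\big(q_0(A)b,\mathscr K_j\big)\le C_\theta\,\kappa^2\operatorname{dist}(y,\mathscr K_j)\,\frac{\|q(A)b\|}{\|r_k\|}.\tag{2.4}$$

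**Proof.** Write

$$\rho=\|r_k\|,\quad u=u_k,\quad v=q(A)b,\quad d=b-Ay,\quad a=(I-P_j)y,\quad E=\|a\|.$$

We have $E>0$, since otherwise $y\in\mathscr K_k$ and $\|d\|\ge\rho$, contrary to (2.3). There is a polynomial $h$ of degree at most $j$, with $h(0)=1$, for which

$$s:=h(A)b=b-AP_jy=Aa+d.$$

Let $w\perp\mathscr K_j$ be a unit vector, and define $F$ as in Lemma 2. By homogeneity, it suffices to assume that $\|v\|\le\rho$ and to prove that $|F(0)|\le C_\theta\kappa^2E$. Note that then $|q(0)|\le1$ by (2.1).

Let $\Pi_\lambda$ be the spectral projectors of $A$. For vectors $f$ and $f'$, let $\eta[f,f']$ be the measure with mass $\langle\Pi_\lambda f,f'\rangle$ at each eigenvalue $\lambda$. Any combination of the $\Pi_\lambda$ with unimodular coefficients has norm at most $\kappa$. Hence

$$\|\eta[f,f']\|\le\kappa\|f\|\|f'\|,\qquad\widehat{\eta[f,f']}(z)=\langle(A-zI)^{-1}f,f'\rangle .\tag{2.5}$$

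In particular $\|\eta[d,u]\|\le\theta$.

We now choose a scale at which $\eta[d,u]$ has little mass. Put

$$\epsilon=\frac{1-\theta}4,\quad L=1+\frac1\epsilon,\quad N=\Big\lceil\frac{c_0}{\epsilon}\Big\rceil,\quad t_i=\frac{\epsilon\rho}{4c_0\kappa E}\,(4L)^{-i}\quad(0\le i<N).$$

The $N$ annuli $t_i/L<|\lambda|\le4t_i$ are disjoint. So for one of them, with $t_i=t$ say, the restriction $\eta'$ of $\eta[d,u]$ to the annulus satisfies $\|\eta'\|\le1/N$. Also

$$\frac{4c_0\kappa E}{\epsilon}\le\frac\rho t\le(4L)^N\,\frac{4c_0\kappa E}{\epsilon}.\tag{2.6}$$

Apply Lemma 4 to $F$, this $t$, the spectrum of $A$, and the six measures

$$\eta[v,w],\quad\eta[v,u],\quad\eta[a,w],\quad\eta[a,u],\quad\eta[d,w],\quad\eta'.$$

Let $z$ be the resulting point, and let $S=(A-zI)^{-1}$. Then $AS=I+zS$ and $Ss=a+zSa+Sd$. Using (2.1), (2.3) and (2.5), we obtain

$$\begin{aligned}
|\langle Sv,w\rangle|&\le c_0\kappa\rho/t,\\
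|\langle ASv,u\rangle|&\le|q(0)|+|z\langle Sv,u\rangle|\le2c_0\kappa,\\
|\langle Ss,w\rangle|&\le E+c_0\kappa E+c_0\rho/t\le2c_0\kappa E+c_0\rho/t .
\end{aligned}\tag{2.7}$$

It remains to bound $|\langle ASs,u\rangle|$ from below. Since $\langle s,u\rangle=h(0)=1$,

$$\langle ASs,u\rangle=1+z\big(\langle a,u\rangle+z\langle Sa,u\rangle\big)+z\langle Sd,u\rangle .$$

The middle term has modulus at most $2t(1+c_0\kappa)E/\rho$, which is at most $\epsilon$ by (2.6). For the last term, observe that

$$\Big|\frac z{\lambda-z}\Big|\le\frac L{L-1}=1+\epsilon\quad\text{if }|\lambda|\le t/L,\qquad\Big|\frac z{\lambda-z}\Big|\le1\quad\text{if }|\lambda|>4t .$$

Hence

$$|z\langle Sd,u\rangle|\le(1+\epsilon)\theta+|z\,\widehat{\eta'}(z)|\le\theta+\epsilon+c_0/N\le\theta+2\epsilon.$$

It follows that $|\langle ASs,u\rangle|\ge1-\theta-3\epsilon=\epsilon$.

Substituting this bound and (2.7) into (2.2) gives

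$$|F(0)|\le|F(z)|\le c_0\kappa\,\frac\rho t+\frac{2c_0\kappa}{\epsilon}\Big(2c_0\kappa E+c_0\frac\rho t\Big).$$

By the upper bound in (2.6), the right-hand side is at most $C_\theta\kappa^2E$ for a constant $C_\theta$ depending only on $\theta$. □

Our counterpart of Steihaug's theorem follows at once.

**Theorem 1** Let $A=XDX^{-1}$ be nonsingular with $D$ diagonal, let $\kappa=\|X\|\|X^{-1}\|$, and let $0\le\theta<1$. If $y\in\mathbb C^n$ satisfies $\kappa\|b-Ay\|\le\theta\|r_k\|$, then

$$\operatorname{dist}(x_k,\mathscr K_j)\le C_\theta\,\kappa^2\operatorname{dist}(y,\mathscr K_j)\quad\text{for }0\le j\le k.\tag{2.8}$$

In particular,

$$\|x_k\|\le C_0\kappa^2\|x_*\|\quad\text{for all }k,\tag{2.9}$$

and

$$\|x_k\|\le C_\theta\kappa^2\|x_\ell\|\quad\text{whenever }\kappa\|r_\ell\|\le\theta\|r_k\|.\tag{2.10}$$

For normal $A$ we may take $\kappa=1$.

**Proof.** If $r_k=0$, then $y=x_*=x_k$ and there is nothing to prove. Otherwise write $r_k=q(A)b$, where $q(0)=1$ and $q$ has degree at most $k$. Then $x_k=-q_0(A)b$, and (2.8) is (2.4). Setting $j=0$, and taking $y=x_*$ or $y=x_\ell$, gives (2.9) and (2.10). □

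The cases $j>0$ of Lemma 5 are what we need to control the error.

**Theorem 2** Let $A$ be nonsingular and normal, and let $C=C_0+2$. If $k<\ell$ and $r_k\ne0$, then

$$\|x_*-x_\ell\|\le\frac{\|r_\ell\|^2}{\|r_k\|^2}\,\|x_*-x_k\|+C\operatorname{dist}(x_*,\mathscr K_{k+1}).\tag{2.11}$$

Consequently

$$\|x_*-x_\ell\|\le(C+1)\,\|x_*-x_k\|\quad\text{for all }0\le k\le\ell.\tag{2.12}$$

Furthermore, if $k_m$ is the least index for which $\|r_{k_m}\|\le2^{m+1}\|r_\ell\|$, then

$$\|x_*-x_\ell\|\le C\sum_{m\ge0}4^{-m}\operatorname{dist}(x_*,\mathscr K_{k_m}).\tag{2.13}$$

**Proof.** We may assume that $r_\ell\ne0$. Let $B=A^{-1}$. We claim that, for $0\le j\le i\le\ell$,

$$\|Bv\|\le C\operatorname{dist}(x_*,\mathscr K_j)\frac{\|v\|}{\|r_i\|}\quad\text{whenever }v\in\mathscr K_{i+1}\text{ and }v\perp\mathscr K_j.\tag{2.14}$$

Write $E=\operatorname{dist}(x_*,\mathscr K_j)$ and $P=P_j$. For every polynomial $q$,

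$$Bq(A)b=q(0)x_*+q_0(A)b.\tag{2.15}$$

Apply this with $q(A)b=v$ and $q$ of degree at most $i$. By (2.1), and Lemma 5 with $y=x_*$,

$$\|(I-P)Bv\|\le(1+C_0)E\|v\|/\|r_i\|.$$

To bound $PBv$, apply (2.15) to polynomials $q$ of degree less than $j$. For these $q_0(A)b\in\mathscr K_j$, and so $(I-P)Bq(A)b=q(0)(I-P)x_*$. Thus $(I-P)BP$ has rank at most one and, by (2.1), its Frobenius norm is at most $E/\|r_i\|$.

Since $B$ is normal, $\|BP\|_F=\|B^*P\|_F$. Subtracting $\|PBP\|_F^2$ from the square of each side gives

$$\|(I-P)BP\|_F=\|PB(I-P)\|_F.$$

As $v=(I-P)v$, we conclude that $\|PBv\|\le E\|v\|/\|r_i\|$. This proves (2.14).

Now observe that $x_*-x_i=\|r_i\|^2Bu_i$. By Lemma 1, the vector $v=u_\ell-u_k$ equals $(I-P_{k+1})u_\ell$, so that $\|v\|\le1/\|r_\ell\|$. Moreover

$$x_*-x_\ell=\frac{\|r_\ell\|^2}{\|r_k\|^2}(x_*-x_k)+\|r_\ell\|^2Bv.$$

Using (2.14) with $i=\ell$ and $j=k+1$ gives (2.11). Inequality (2.12) follows because $x_k\in\mathscr K_{k+1}$.

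For (2.13), put $k_{-1}=\ell+1$. The indices $k_m$ are nonincreasing and eventually zero, so

$$u_\ell=\sum_{m\ge0}v_m,\quad\text{where } v_m=(P_{k_{m-1}}-P_{k_m})u_\ell .$$

If $v_m\neq0$, then $i:=k_{m-1}-1\ge k_m$, and $v_m=(I-P_{k_m})u_i$ by Lemma 1. Hence $\|v_m\|\le1/\|r_i\|$. The definition of $k_{m-1}$ gives $\|r_i\|\ge2^m\|r_\ell\|$. By (2.14),

$$\|r_\ell\|^2\|Bv_m\|\le C\,4^{-m}\operatorname{dist}(x_*,\mathscr K_{k_m}),$$

and summing over $m$ completes the proof. □

Finally, we show that the hypotheses on $A$ are the right ones once the shift is allowed to vary. Let $A$ be any square matrix. For $\mu\in\mathbb C$ with $A+\mu I$ nonsingular, let $x(\mu)$ and $x_k(\mu)$ be the solution and the GMRES iterates for $(A+\mu I)x=b$. Define

$$\mathscr N(A)=\sup\frac{\|x_k(\mu)\|}{\|x(\mu)\|},\qquad\mathscr E(A)=\sup\frac{\|x(\mu)-x_\ell(\mu)\|}{\|x(\mu)-x_k(\mu)\|}.$$

The suprema are over all such $\mu$, all $b\in\mathbb C^n$ and all $0\le k\le\ell$ for which the denominator is nonzero.

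**Theorem 3** Let $A\in\mathbb C^{n\times n}$.

(i) $\mathscr N(A)$ is finite if and only if $A$ is diagonalizable.

(ii) If $A$ is normal, then $\mathscr E(A)\le C_0+3$. If $A$ is not normal and has at least three distinct eigenvalues, then $\mathscr E(A)=\infty$.

**Proof.** A shift changes neither the eigenvectors nor normality, so the upper bounds follow from Theorems 1 and 2. Replacing $A$ by $A-\lambda I$ leaves $\mathscr N$ and $\mathscr E$ unchanged. In each case below we move an eigenvalue to the origin and let $\mu\downarrow0$.

Suppose first that $A$ is not diagonalizable. We may assume that $Av_1=0$ and $Av_2=v_1\ne0$. Take $b=v_1+\mu v_2$, so that $x(\mu)=v_2$ and $(A+\mu I)b=\mu(2v_1+\mu v_2)$. Then

$$\mu\,x_1(\mu)=\frac{\langle b,2v_1+\mu v_2\rangle}{\|2v_1+\mu v_2\|^2}\,b\longrightarrow\tfrac12v_1 .$$

Hence $\mathscr N(A)=\infty$. Comparing steps 0 and 1 shows that $\mathscr E(A)=\infty$ as well.

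Now let $A$ be diagonalizable but not normal, with at least three distinct eigenvalues. Some eigenvector $v$, with eigenvalue $\lambda$, has $A^*v\ne\bar\lambda v$, since otherwise $A$ and $A^*$ would commute. We may assume that $\lambda=0$. Let $W$ be the range of $A$. Then $\mathbb C^n=\ker A\oplus W$, and $v$ is not orthogonal to $W$. The restriction $A_W$ of $A$ to $W$ is nonsingular and is not a multiple of the identity.

We claim that some $f\in W$ satisfies

$$\langle v-f,f\rangle=0,\qquad\langle Af,f\rangle\ne0,\qquad\langle Af,v-f\rangle\neq0.\tag{2.16}$$

The vector $f=\langle v,w\rangle w/\|w\|^2$ does so if $w\in W$ is chosen so that none of

$$\langle w,v\rangle,\qquad\langle Aw,w\rangle,\qquad\|w\|^2\langle Aw,v\rangle-\langle w,v\rangle\langle Aw,w\rangle$$

vanishes. These are polynomials in the real and imaginary parts of $w$, so it suffices that none vanishes identically on $W$. This is clear for the first two. If the third did, then $\langle Aw,v\rangle$ would vanish whenever $\langle w,v\rangle$ does, and so would equal $c\langle w,v\rangle$ for some constant $c$. It would follow that $\langle Aw,w\rangle=c\|w\|^2$ on $W$, and thus that $A_W=cI$. This contradiction proves the claim.

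Choose

$$b=\beta v-\mu A_W^{-1}f,\quad\text{where }\beta=1+\mu\langle A_W^{-1}f,f\rangle/\|f\|^2 .$$

Then $(A+\mu I)b=\mu(b-f)$ and $\langle b-f,f\rangle=0$. The first GMRES residual is therefore $f$, and the first error $(A_W+\mu I)^{-1}f$ stays bounded as $\mu\downarrow0$.

Since $\mathscr K_2=\operatorname{span}\{b,f\}$, the second residual is

$$f-\alpha_\mu(b-f)-\omega_\mu(A+\mu I)f,$$

where $\alpha_\mu$ and $\omega_\mu$ minimize its norm. The vectors $v-f$ and $Af$ are independent, because $v\notin W$. So these coefficients converge to the values $\alpha$ and $\omega$ for which $f-\alpha(v-f)-\omega Af$ is orthogonal to both $v-f$ and $Af$. If $\alpha$ were zero, orthogonality to $Af$ would give $\omega\ne0$, and orthogonality to $v-f$ would then contradict (2.16). Hence $\alpha\neq0$.

The component of the second error in $\ker A$, along $W$, is $-\alpha_\mu\beta v/\mu$. This is unbounded as $\mu\downarrow0$, and so $\mathscr E(A)=\infty$. □

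## 3 Comments and conclusions

Up to constants, Steihaug's bound by the norm of the solution holds for GMRES on every diagonalizable matrix, and the Hestenes–Stiefel property holds on every normal one. Theorem 3 is in the spirit of the Faber–Manteuffel theorem [6], in that a property of conjugate gradients turns out to single out a class of matrices.

To apply this to (1.1), let $A$ be diagonalizable, and define

$$\mu_*(\sigma)=\sup\{\mu:\sigma\|x(\mu)\|^{p-2}\ge\mu\},\qquad\mu_k(\sigma)=\sup\{\mu:\sigma\|x_k(\mu)\|^{p-2}\ge\mu\}.$$

Here $\mu$ ranges over the positive numbers for which $A+\mu I$ is nonsingular, and $\sup\emptyset=0$. The first quantity is the rightmost root of the secular equation for (1.1), and the second is its Krylov estimate. Since (2.9) holds with the same $\kappa$ for every shift,

$$\mu_k(\sigma/c)\le\mu_*(\sigma)\quad\text{for all }k,\quad\text{where }c=(C_0\kappa^2)^{p-2}.$$

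The numbers $\max_{i\le k}\mu_i(\sigma/c)$ are thus nondecreasing lower bounds on the multiplier. This is a nonsymmetric analogue of the conclusion of [4], at the price of a rescaled weight.

Theorem 1 also says what is learned when an iterate leaves a trust region. If $A$ is normal and $\|x_k\|\ge\Delta$, then every $y$ with $\|y\|<\Delta/C_{1/2}$ has $\|b-Ay\|>\frac12\|r_k\|$, whether or not it lies in a Krylov space.

Two examples show that features of Theorem 1 cannot be removed. In both, $b=e_1$ is the first coordinate vector and $s\ge1$.

- The matrix $\begin{pmatrix}1/s&s\\1/s&0\end{pmatrix}$ is similar to a real symmetric one through $\operatorname{diag}(s,1)$, so we may take $\kappa=s$. Here $x_*=e_2/s$ and $x_1=se_1/2$, and thus $\|x_1\|=\frac12\kappa^2\|x_*\|$. The exponent in (2.9) is therefore sharp.
- For the symmetric matrix $\begin{pmatrix}1/(2s)&1&0\\1&s&s\\0&s&0\end{pmatrix}$, the normal equations give $x_1=2se_1/(1+4s^2)$ and $x_2=e_2/(1+2s^2)$. The ratio $\|x_1\|/\|x_2\|$ is unbounded in $s$. Some condition on the residuals is therefore needed in (2.10), and $C_\theta$ must grow without bound as $\theta\to1$.

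Because the constants do not depend on $n$, inequalities (2.9) and (2.11) extend to a bounded, injective, normal operator $A$ on a Hilbert space, with $b=Ax_*$. Indeed, for fixed $k\le\ell$, they involve only the Gram matrix of $x_*,Ax_*,\dots,A^{\ell+1}x_*$. Its entries are moments of the spectral measure of $x_*$, which is carried by $\mathbb C\setminus\{0\}$. By the Richter–Tchakaloff theorem [17, Thm.1.24], a finitely supported measure on $\mathbb C\setminus\{0\}$ has the same moments. The same Gram matrix thus arises from a nonsingular diagonal matrix.

For such an operator, the following three statements are equivalent:

(a) $\|r_k\|\to0$;

(b) $x_*$ lies in the closure of $\bigcup_k\mathscr K_k$;

(c) $\|x_*-x_k\|\to0$.

Clearly (c) implies (b), and (b) implies (a). If (a) holds, then by (2.9) a subsequence of the iterates converges weakly. Its limit solves $Ax=b$, which gives (b). Statement (c) then follows on letting $\ell\to\infty$ and then $k\to\infty$ in (2.11), unless some $r_k$ vanishes, in which case it is immediate. Property (b) is the Krylov solvability studied in [5]. For these operators it is therefore exactly the condition under which GMRES converges in norm.

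The results have three limitations. They bound the size of the iterates and of their errors, but do not promise rapid convergence, since GMRES may stagnate for $n-1$ steps on a unitary matrix. They concern the unrestarted method in exact arithmetic. Lastly, the constants are inherited from Lemma 3 and we have not evaluated them, so the multiplier bound above is not yet a numerical certificate. The best constants in (2.9) and (2.12) for normal matrices remain to be found.
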